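# LARGE DEVIATIONS OF MOMENTUM MUON: HEAVY TAILS REPLACE DEPTH BY WIDTH IN A SMALL-STEP LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High-probability analyses bound how often heavy-tailed noise derails Muon. They leave open how likely a given failure actually is, and which minima the method selects. We answer both questions on the exponential scale. We assume a lower-bounded objective with bounded Lipschitz gradient, and noise of tail index $\alpha>1$ whose large values have rank at most $s$ and reach every such direction. The stepsize $\eta$, momentum $\beta\ge1/2$ and batch size $B$ satisfy $a=(1-\beta)/B\to0$ and $\theta\log(1/a)\to0$, where $\theta=\eta/\log(1/\beta)$.

For Newton–Schulz and smoothed-polar Muon, each with a fixed positive offset, we prove a sample-path large deviation principle with an explicit action. If there are finitely many critical points and the gradient stays away from zero at infinity, we also determine the escape exponents and the long-run distribution. The latter is of Gibbs type at temperature $\theta/\alpha$. For the smoothed polar map and full-rank shocks, its barriers are operator-norm lengths, so a wide shallow minimum can be exponentially preferred to the global one.

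For the exact polar map we determine the short-horizon failure exponent and, under full-rank shocks, the escape exponent of radial wells. Under rank-one shocks, its stalling exponent is at least $\|\nabla f\|_*/\|\nabla f\|_{\rm op}$ times that of Adam with fixed $\beta_1^2<\beta_2=\beta$.

## 1 INTRODUCTION

Muon orthogonalizes a momentum buffer before each step (Jordan et al., 2024). Anonymous (2026) proved that its stationarity guarantee depends only logarithmically on the failure probability, even when the noise has infinite variance. Their proof rests on the observation that a large gradient stays in the buffer for a time logarithmic in its size. That result is an upper bound, and the accompanying separation from Adam uses $1\times2$ matrices, where orthogonalization is ordinary normalization. It does not identify the law that heavy tails induce on Muon, or the part played by singular values.

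We show that the logarithmic lifetime determines this law. Write $\lambda=\log(1/\beta)$. A shock of size $e^{\lambda\ell}$ has probability about $e^{-\alpha\lambda\ell}$. It steers the update for $\ell$ steps and moves the iterate a distance of order $\eta\ell$, however steep the objective is. A power law in the size of the noise thus becomes an exponential law in distance travelled. Our upper bounds show that no combination of smaller fluctuations is cheaper.

The scalar case displays the outcome. Langevin dynamics has stationary density proportional to $\exp(-f/\text{temperature})$. Under the assumptions and limit of Section 2, the long-run law of smoothed-polar Muon is, to exponential order,

$$\exp\Big(-\frac{\alpha\log(1/\beta)}{\eta}\Big[\int_0^x\operatorname{sign}f'(y)\,dy+\text{const}\Big]\Big).$$

The slopes of $f$, the noise scale and the batch size are all absent from the exponent.

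**Contributions.** All results hold in the limit (R) and under the assumptions of Section 2.2.

1. We prove a large deviation principle for the discrete Nesterov recursion with Newton–Schulz or smoothed-polar normalization. The action counts the shocks needed to sustain each velocity. The oracle may depend on the whole past.
2. For these two maps we determine escape exponents and the long-run distribution on nonconvex objectives with finitely many critical points. Barriers are operator-norm lengths for the smoothed polar map with full-rank shocks. They are comparable to nuclear-norm lengths for Newton–Schulz with rank-one shocks.
3. For the exact polar map we compute the short-horizon failure exponent. Stalling requires enough simultaneous shocks to reverse half of the gradient's nuclear norm. One shock suffices for Newton–Schulz Muon, for normalized SGD with momentum, and for Adam with $\beta_1^2<\beta_2$.

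## 2 PROBLEM SETUP

Let $f:\mathbb R^{m\times n}\to\mathbb R$ and $r=\min\{m,n\}$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>r$.

### 2.1 Muon

From a deterministic $X_1$ and $U_0=0$, with batch mean $M_t=B^{-1}\sum_{b=1}^BG_{t,b}$, Muon iterates

$$U_t=\beta U_{t-1}+(1-\beta)M_t,\qquad N_t=(1-\beta)M_t+\beta U_t,\qquad X_{t+1}=X_t-\eta P_t,\quad P_t=\Phi(N_t).$$

Fix an offset $\epsilon>0$. We consider three maps.

- **Newton–Schulz (NS):** $\Phi(N)=\mathcal Q\big(N/(\|N\|+\epsilon)\big)$. Here $\mathcal Q$ applies to the singular values an odd polynomial $q$ that is positive on $(0,1]$. This includes the standard five-step iteration. The choice $q(x)=x$ gives normalized SGD with momentum.
- **Smoothed polar:** $\Phi(N)=N(N^\top N+\epsilon^2I)^{-1/2}$.
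- **Exact polar:** $\Phi(N)=\operatorname{polar}(N)$, which sets each nonzero singular value to one.

### 2.2 Technical Assumptions

**Assumption 1 (Objective).** *The function $f$ is bounded below, $\nabla f$ is Lipschitz, and $\|\nabla f\|\le H$.*

Let $\mathbb E_{t,b}$ and $\mathbb P_{t,b}$ condition on everything drawn before sample $(t,b)$.

**Assumption 2 (Tail index and shock rank).** *Fix $\alpha>1$ and $s\in\{1,\dots,r\}$. Each sample satisfies $\mathbb E_{t,b}G_{t,b}=\nabla f(X_t)$. It has an adapted decomposition $G_{t,b}=A_{t,b}+\Xi_{t,b}$ with $\|A_{t,b}\|\le H$ and $\operatorname{rank}\Xi_{t,b}\le s$. Moreover:*

*(i) For each $p\in(1,\alpha)$, $\mathbb E_{t,b}\|\Xi_{t,b}\|^p\le C_p$.*

*(ii) For each $p'>\alpha$ and each open set $O$ containing a nonzero matrix of rank at most $s$, $\mathbb P_{t,b}(\Xi_{t,b}\in R\,O)\ge R^{-p'}$ for all $R\ge R_0(O,p')$.*

*The constants $C_p$ and $R_0$ are deterministic.*

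The case $s=r$ imposes no rank restriction. The case $s=1$ matches the rank of a per-example gradient of a linear layer. For any $f$ satisfying Assumption 1, an example is $G=\nabla f(X)+R\Theta$, where $R$ is Pareto with index $\alpha$ and $\Theta$ is an independent normalized sum of $s$ Gaussian outer products.

**Assumption 3 (Landscape; used only for long times).** *The critical points $x_1,\dots,x_K$ of $f$ are finite in number, and $\liminf_{\|X\|\to\infty}\|\nabla f(X)\|>0$.*

### 2.3 Asymptotic protocol

Take $\beta\in[1/2,1)$ and put

$$h=1-\beta,\qquad\lambda=\log(1/\beta),\qquad a=h/B,\qquad\theta=\eta/\lambda.$$

Limits are taken along any sequence of parameters with

$$a\to0,\qquad\theta\log(1/a)\to0.\tag{R}$$

The objective, the map and the constants in the assumptions stay fixed. The oracle may otherwise vary along the sequence.

Condition (R) covers fixed $B$ with $h\to0$ and $\eta=h^{(2p-1)/p}$, $p>1$, which is the scaling used by Anonymous (2026). It also covers fixed $\beta$ with $B\to\infty$ and $\eta\log B\to0$.

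Write $g_t=\nabla f(X_t)$, and let $\mathbf X$ be the piecewise linear path with $\mathbf X(\eta(t-1))=X_t$.

## 3 MAIN RESULTS

### 3.1 How each normalization responds to a shock

For the NS and smoothed polar maps, let $\Phi_Z(G)=\lim_{R\to\infty}\Phi(G+RZ)$. Then $\Phi_0=\Phi$. For $Z\ne0$, Lemma B.1 gives

$$\Phi_Z(G)=\begin{cases}\mathcal Q(Z/\|Z\|)&\text{(NS)},\\ \operatorname{polar}(Z)+\Phi(G_{\perp Z})&\text{(smoothed polar)},\end{cases}\tag{1}$$

where $G_{\perp Z}=(I-ZZ^\dagger)G(I-Z^\dagger Z)$. Under NS a shock erases the gradient. Under the polar map it captures only its own singular directions.

Producing $Z$ takes $j(Z)=\lceil\operatorname{rank}(Z)/s\rceil$ shocks. Define

$$\mathcal K(G)=\overline{\operatorname{conv}}\big\{(-\Phi_Z(G),j(Z)):Z\in\mathbb R^{m\times n}\big\},\qquad\mathcal L(G,v)=\min\{c:(v,c)\in\mathcal K(G)\},$$

with $\min\emptyset=\infty$. Thus $\mathcal L(G,v)$ is the least average number of active shocks that sustains velocity $v$. The *action* of a Lipschitz path $\phi$ on $[0,S]$ is

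$$I(\phi)=\int_0^S\mathcal L\big(\nabla f(\phi(u)),\dot\phi(u)\big)\,du.$$

Other paths have infinite action. Set $I_x(\phi)=I(\phi)$ if $\phi(0)=x$, and $I_x(\phi)=\infty$ otherwise.

### 3.2 Large deviations and the long-run law

**Theorem 1 (Sample-path large deviations).** *Let $\Phi$ be the NS or smoothed polar map. Suppose Assumptions 1–2 and (R) hold, and $X_1\to x$. For each $S>0$, $I_x$ has compact sublevel sets in the uniform topology. For every Borel set $\mathcal A$ of continuous paths on $[0,S]$,*

$$-\alpha\inf_{\mathcal A^\circ}I_x\le\liminf\theta\log\mathbb P(\mathbf X\in\mathcal A)\le\limsup\theta\log\mathbb P(\mathbf X\in\mathcal A)\le-\alpha\inf_{\overline{\mathcal A}}I_x.$$

This determines the confidence profile of any continuous score $\Psi$, such as the average gradient norm over $S/\eta$ steps. At $\delta=e^{-\alpha c/\theta}$, its $(1-\delta)$-quantile converges to $\max\{\Psi(\phi):I_x(\phi)\le c\}$, at every $c>0$ where this maximum is continuous.

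Let $V(x,y)$ be the infimum of the action over paths of any duration from $x$ to $y$, and let $V(x,E)=\inf_{y\in E}V(x,y)$. A *chain* is a finite concatenation of jumps and segments of the noiseless flow $\dot y=-\Phi(\nabla f(y))$.

**Proposition 1 (Barriers are lengths).** *Under Assumption 1, both maps satisfy $V(x,y)\le C\|x-y\|$ with $C$ independent of $f$. In the following cases, $V(x,y)$ is the infimum of the total jump length over chains from $x$ to $y$.*

*(a) For the smoothed polar map with $s=r$, length is measured in $\|\cdot\|_{\rm op}$.*

*(b) For the NS map, length is measured in the norm with unit ball $\overline{\operatorname{conv}}\{\mathcal Q(Z)/j(Z):\|Z\|=1\}$. For $s=1$, this norm lies between $\|\cdot\|_*/\max_{[0,1]}q$ and $\|\cdot\|_*/q(1)$.*

Give the edge $i\to l$ the weight $V_{il}=V(x_i,x_l)$. Let $\tilde w_i$ be the least weight of a spanning tree on $\{1,\dots,K\}$ directed toward $i$. Define

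$$w_i=\tilde w_i-\min_l\tilde w_l,\qquad W(x)=\min_i\{w_i+V(x_i,x)\},\qquad\pi_T(E)=\frac1T\sum_{t=1}^T\mathbb P(X_t\in E).$$

**Theorem 2 (Long-run law and escape times).** *Let $\Phi$ be the NS or smoothed polar map. Suppose Assumptions 1–3 and (R) hold, and fix $X_1$.*

*(a) For every closed set $E$ and open set $O$,*

$$\limsup\theta\log\Big(\limsup_{T\to\infty}\pi_T(E)\Big)\le-\alpha\inf_EW,\qquad\liminf\theta\log\Big(\liminf_{T\to\infty}\pi_T(O)\Big)\ge-\alpha\inf_OW.$$

*(b) Let $\mathcal D\ne\mathbb R^{m\times n}$ be the interior of its closure and contain exactly one critical point $x_1$. If $X_1=x_1$, the first exit time $\tau_{\mathcal D}$ satisfies*

$$\theta\log\tau_{\mathcal D}\to\alpha V(x_1,\mathcal D^c)\quad\text{in probability}.$$

**Corollary 1 (Width replaces depth).** *In Theorem 2, take the smoothed polar map and $s=r$.*

*(a) If $m=n=1$, then $W(x)=\int_0^x\operatorname{sign}f'(y)\,dy$ up to an additive constant.*

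*(b) Let $\mathcal D=\{X:\|X-x_1\|_{\rm op}<R\}$. Suppose $f(X)=\chi(\|X-x_1\|)$ on a neighborhood of $\overline{\mathcal D}$, with $\chi'>0$ on $(0,\infty)$. From $X_1=x_1$, $\theta\log\tau_{\mathcal D}\to\alpha R$ in probability. This part also holds for the exact polar map.*

*(c) In the setting of (b), with the smoothed map, suppose every other critical point has operator-norm distance less than $R$ from the basin of $x_1$ under the noiseless flow. Then the long-run mass outside any neighborhood of $x_1$ is exponentially small in $1/\theta$, whatever the values $f(x_i)$.*

For a scalar double well, part (a) says that Muon selects the minimum farther from the separating maximum, even when the other minimum is far deeper.

### 3.3 Failure exponents and comparison with Adam

Fix $X_1$ with $G=\nabla f(X_1)\ne0$, and measure progress by

$$\Gamma_T=\frac{f(X_1)-f(X_{T+1})}{\eta T}.$$

Let $F_G$ be the linear interpolation of $j\mapsto\sum_{i\le sj}\sigma_i(G)$, $j=0,1,\dots$. It is concave and increases strictly until it reaches $\|G\|_*$. For $|y|<\|G\|_*$, define $c_G(y)$ by

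$$\|G\|_*-2F_G(c_G(y))=y.$$

**Theorem 3 (Short-horizon failure exponents).** *Suppose Assumptions 1–2 hold, $a\to0$, $\eta T\to0$ and $\lambda T/\log(1/a)\to\infty$.*

*(a) For the exact polar map and $|y|<\|G\|_*$,*

$$\frac1{\lambda T}\log\mathbb P(\Gamma_T\le y)\to-\alpha\,c_G(y).$$

*(b) For the NS map, $\liminf(\lambda T)^{-1}\log\mathbb P(\Gamma_T\le0)\ge-\alpha$.*

*(c) Consider Adam with the same $B,T,\eta$, given entrywise by*

$$m_t=\beta_1m_{t-1}+(1-\beta_1)M_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)M_t^2,\qquad X_{t+1}=X_t-\frac{\eta\,m_t}{\sqrt{v_t}+\epsilon}.$$

*Let $m_0=0$ and $v_0\ge0$, and fix $0\le\beta_1<\sqrt{\beta_2}<1$. For every $y>0$,*

$$\liminf T^{-1}\log\mathbb P(\Gamma_T\le y)\ge-\tfrac\alpha2\log(1/\beta_2).$$

**Comparison.** Fix $\beta=\beta_2$, so that $B\to\infty$. Call the per-step exponent in the limit $y\downarrow0$ the *stalling exponent*. For Adam it is at most $\alpha\lambda/2$. For exact-polar Muon it equals

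$$\alpha\lambda\,c_G(0)\ \ge\ \frac{\alpha\lambda}2\cdot\frac{\|G\|_*}{s\|G\|_{\rm op}}.$$

With rank-one shocks and a flat spectrum, Muon's exponent is at least $r$ times Adam's. This factor comes from singular-value compression and equals one on row matrices. By (b), the Frobenius prenormalization in NS forfeits the growth with rank. The comparison is at matched memory and does not optimize over Adam's parameters.

## 4 PROOF SKETCH

Complete proofs are in Appendices A–D.

**Step 1 (Accounting for shocks).** Call a sample a shock if $a\|\Xi\|>1$. An exponential moment bound charges $\alpha\lambda$ for each step that each shock remains active. A polynomial potential of arbitrarily high degree shows that the other samples cannot compete. Outside an event of superexponentially small probability, nearly every update is close to some $\Phi_Z(g_t)$.

**Step 2 (Realizing a path).** A path of finite action is approximated by finitely many stretches with fixed $Z$. We force $j(Z)$ shocks at the start of each stretch, sized to expire at its end. Their probability matches the charge in Step 1.

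**Step 3 (Long times).** The buffer is unbounded, so we restart only when it is moderate and the iterate is near a critical point. Such times are frequent. Transitions into and out of any set of critical points must balance, and these equations determine the $w_i$.

**Step 4 (Rank).** A rank-$k$ perturbation lowers $\langle G,\operatorname{polar}(G+Z)\rangle$ by at most $2\sum_{i\le k}\sigma_i(G)$. Reversing the leading singular directions attains this bound.

## 5 RELATED WORK

**Heavy-tailed Muon and Adam.** Yu et al. (2026), Choudhury et al. (2026), Hübler et al. (2026) and Zhang & Lin (2026) prove stationarity rates for Muon. Jin et al. (2026) study Adam's confidence dependence, and Long et al. (2026) study Muon's escape from saddles. The closest work is Anonymous (2026). Lemma A.2(a) adapts its log-shock supermartingale, raised to the power $p$ to obtain the sharp constant. We know of no earlier large deviation principle or long-run selection law for Muon under heavy tails.

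**Light-tailed metastability.** Actions, quasi-potentials and the tree formula come from Freidlin & Wentzell (2012). Azizian et al. (2024) use them to determine the long-run law of SGD under sub-Gaussian noise. Their action is the Legendre transform of the cumulant generating function of the noise. Under Assumption 2 that function is infinite away from zero.

**Heavy-tailed metastability.** The idea that heavy tails favor wide basins appears in Imkeller & Pavlyukevich (2008) and Şimşekli et al. (2019). Wang et al. (2022) and Wang & Rhee (2023) show that truncation strengthens this preference. Their escape times are polynomial in $1/\eta$, with a degree set by a number of jumps. Here normalized momentum gives exponential times, with a continuous cost that depends on matrix geometry.

**Tools.** Lemma B.2 uses the Filippov–Ważewski relaxation argument (Aubin & Cellina, 1984). Chains priced by total jump length go back to Easton (1978). The uniqueness argument in Appendix C is that of max-balancing (Schneider & Schneider, 1991). The nuclear-norm inequality in Appendix D is familiar from low-rank recovery (Oymak et al., 2011).

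## 6 CONCLUSION

In the limit (R), Muon with a fixed positive offset converts power-law noise into a Gibbs-type law at temperature $\eta/(\alpha\log(1/\beta))$. Its barriers are bounded by distances, regardless of depth.

The results are asymptotic at fixed dimension and concern unclipped gradients. For the exact polar map we prove only Corollary 1(b) and Theorem 3(a). Its noiseless flow need not be unique, and its general path-level law remains open.

## REFERENCES

Anonymous. High-confidence stationarity of momentum Muon: A heavy-tailed separation from Adam. Submitted to ICLR 2027, 2026.

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

S. Choudhury, X. Cheng, M. Takáč, S. Na, and M. Kolar. Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.

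R. Easton. Chain transitivity and the domain of influence of an invariant set. *Lecture Notes in Mathematics* 668, 1978.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

P. Imkeller and I. Pavlyukevich. Metastable behaviour of small noise Lévy-driven diffusions. *ESAIM: Probability and Statistics* 12, 2008.

R. Jin, Y. Liang, and S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

Y. Long, Y. Gu, and Z. Xie. Dimension-free saddle-point escape in Muon. arXiv:2605.09331, 2026.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics* 11, 1960.

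S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. *ISIT*, 2011.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20, 1975.

H. Schneider and M. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research* 16, 1991.

U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.

X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.

X. Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479, 2023.

D. Yu, H. Tao, Y. Wan, L. Luo, and L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

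## A MOMENTUM UNDER HEAVY TAILS

This appendix applies to all three maps, under Assumptions 1–2 and (R). Constants $C$ do not depend on $\eta,\beta,B$ or time, and estimates hold far enough along the sequence. Fix $p_0\in(1,\min\{\alpha,2\})$. Note that $h\le\lambda\le\min\{2h,1\}$.

To permit restarts, Appendices A and B allow any initial buffer with $\|U_0\|\le H+1$. Put $\bar U_t=\beta^tU_0+h\sum_{u\le t}\beta^{t-u}g_u$. Since $\Phi$ is bounded, $\|g_{t+1}-g_t\|\le C\eta$. Summing a geometric series gives the first relation below, and the recursion gives the second:

$$\|\bar U_t-g_t\|+\|\bar U_{t-1}-g_t\|\le C(\beta^t+\theta),\qquad N_t=(1+\beta)U_t-\beta U_{t-1}.\tag{A.1}$$

### A.1 Centered noise

**Lemma A.1.** *Fix $k\ge p_0$ and $\kappa>0$. Let $Y_0=0$ and $Y_t=\beta Y_{t-1}+\sum_bz_{t,b}$. Suppose the adapted increments satisfy*

$$\mathbb E_{t,b}z_{t,b}=0,\qquad\mathbb E_{t,b}\big(\|z_{t,b}\|^{p_0}+\|z_{t,b}\|^k\big)\le Ca^{p_0}.$$

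*Let $D(t_1,t_2)=\#\{t_1\le t<t_2:\|Y_t\|>\kappa\}$. There is $\nu=O(a^{p_0-1})$ such that, for all $0\le t_1<t_2$,*

$$\mathbb E\exp\big(k\lambda D(t_1,t_2)/8\big)\le C\exp\big(\nu\lambda(t_2-t_1)\big).$$

*Proof.* Let $\psi(y)=(1+\|y\|^2/\kappa^2)^{k/2}$. Its first two derivatives are bounded by $C\psi$, and $\psi(y+z)\le\psi(y)(1+\|z\|/\kappa)^k$. Use Taylor's formula for $\|z\|\le1$, and these bounds directly for $\|z\|>1$, to get

$$\psi(y+z)\le\psi(y)+\langle\nabla\psi(y),z\rangle+C\psi(y)\big(\|z\|^{p_0}+\|z\|^k\big).$$

If $\|y\|>\kappa$, then $\psi(\beta y)/\psi(y)\le(1-h/2)^{k/2}\le e^{-c}$, where $c=k\lambda/8$.

Add the $B$ increments one at a time and use $Ba^{p_0}\le\lambda a^{p_0-1}$. With $\mathscr F_t$ the history through step $t$,

$$\mathbb E[\psi(Y_{t+1})\mid\mathscr F_t]\le e^{\nu\lambda-c\mathbf 1\{\|Y_t\|>\kappa\}}\psi(Y_t).$$

Since $\psi\ge1$, iteration bounds the expectation in the lemma by $e^{\nu\lambda(t_2-t_1)}\mathbb E\psi(Y_{t_1})$. Once $\nu\le k/16$, the same inequality gives

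$$\mathbb E\psi(Y_{t+1})\le e^{-c/2}\,\mathbb E\psi(Y_t)+e^{c/2}(1-e^{-c})2^{k/2}.$$

Hence $\sup_t\mathbb E\psi(Y_t)\le(1+e^{c/2})2^{k/2}\le C$. ∎

### A.2 The cost of shocks

For the rest of this appendix, let $\lambda T/\log(1/a)\to\infty$. Call a sequence of events *negligible* if $(\lambda T)^{-1}\log\mathbb P\to-\infty$.

**Lemma A.2.** *There are integers $j_t\ge0$ and matrices $Z_t$ with $\operatorname{rank}Z_t\le sj_t$ that have the following properties.*

*(a) For $c>0$, $\limsup(\lambda T)^{-1}\log\mathbb P\big(\sum_{t\le T}j_t\ge cT\big)\le-\alpha c$.*

*(b) Fix $\kappa\in(0,1)$. Call step $t$ regular if $\|N_t-g_t-Z_t\|\le\kappa$ and $Z_t$ has no singular value in $(\kappa,1/\kappa)$. The event that more than $\kappa T$ of the first $T$ steps are irregular is negligible.*

*Proof.* Sample $(u,b)$ is a *shock* if $a\|\Xi_{u,b}\|>1$. Its trace at time $t\ge u$ is $a\beta^{t-u}\Xi_{u,b}$. It is *live* while this trace has norm above one, and *dead* afterward. Let $j_t$ count the live shocks. Let $Z_t^{\rm live}$ and $Z_t^{\rm dead}$ be the two sums of traces, and put $Z_t=\beta Z_t^{\rm live}$.

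(a) Let $\mathsf n$ count the shocks up to time $T$, and let $\Sigma$ be the sum of $\log(a\|\Xi\|)$ over them. A shock is live for at most $1+\log(a\|\Xi\|)/\lambda$ steps, so $\lambda\sum_{t\le T}j_t\le\Sigma+\mathsf n$.

Fix $p\in(1,\alpha)$ and $A>0$. Each sample multiplies $e^{p\Sigma+A\mathsf n}$ by a factor of conditional mean at most $1+e^AC_pa^p$. Therefore

$$\mathbb Ee^{p\Sigma+A\mathsf n}\le\exp\big(e^AC_pa^{p-1}\lambda T\big)=e^{o(\lambda T)}.\tag{A.2}$$

Apply Markov's inequality with $A=p$, and let $p\uparrow\alpha$.

(b) Since $A$ is arbitrary in (A.2), the event $\{\mathsf n>c\lambda T\}$ is negligible for every $c>0$.

Let $G'=G-\Xi\mathbf 1_{\rm shock}$ and $z_{t,b}=a(G'_{t,b}-\mathbb E_{t,b}G'_{t,b})$. These increments are bounded and have conditional $p_0$-th moment at most $Ca^{p_0}$. Lemma A.1 therefore applies for every $k\ge p_0$, and we use it with threshold $\kappa/9$. Letting $k\to\infty$ shows that $\{D(0,T+1)>cT\}$ is negligible for every $c>0$.

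The truncation bias satisfies $\|\mathbb E_{t,b}G'_{t,b}-g_t\|\le Ca^{p_0-1}$. At a step with no new shock, (A.1) gives

$$N_t-g_t-Z_t=(1+\beta)Y_t-\beta Y_{t-1}+\beta Z_t^{\rm dead}+O(\beta^t+\theta+a^{p_0-1}).$$

We count the possible causes of irregularity.

- At most $\mathsf n$ steps contain a new shock.
- The $Y$ terms together exceed $\kappa/3$ at no more than $2D(0,T+1)$ steps.
- Since $\sum_{t\le T}\|Z_t^{\rm dead}\|\le\mathsf n/h$, the dead term exceeds $\kappa/3$ at no more than $3\mathsf n/(\kappa h)$ steps.
- The remainder exceeds $\kappa/3$ at $O(1/\lambda)$ steps.
- The live set starts empty and changes at most $2\mathsf n$ times. Between changes, $Z_t$ is multiplied by $\beta$ at each step. Each singular value then spends at most $1+2\log(1/\kappa)/\lambda$ steps in $(\kappa,1/\kappa)$.

The total is at most $2D(0,T+1)+C_\kappa(1+\mathsf n)/\lambda$, which exceeds $\kappa T$ only on a negligible event. ∎

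### A.3 Forcing shocks

Call $Z$ *saturated* if $\operatorname{rank}Z=\min\{s\,j(Z),r\}$. The zero matrix is saturated.

**Lemma A.3.** *Split the first $T$ steps into a fixed number of consecutive blocks of lengths $T_i$, with $T_i/T\to d_i>0$. Assign a fixed saturated $Z^i$ to block $i$, and fix $\zeta\in(0,1)$. There is an event $\mathcal E$ with*

$$\liminf(\lambda T)^{-1}\log\mathbb P(\mathcal E)\ge-\alpha\sum_id_i\,j(Z^i)$$

*on which the following holds. Apart from at most $\zeta T$ steps, each step $t$ in block $i$ satisfies*

$$\|N_t-g_t-R_t\tilde Z^i\|\le\zeta,\qquad R_t\ge1/\zeta,\qquad\|\tilde Z^i-Z^i\|\le\zeta,\qquad\operatorname{rank}\tilde Z^i\le\operatorname{rank}Z^i,$$

*for some scalar $R_t$ and matrix $\tilde Z^i$. If the last block has $Z^i=0$, then also $\|U_T\|\le H+1$ on $\mathcal E$.*

*Proof.* Use the SVD to write $Z^i$ as a sum of $j(Z^i)$ nonzero matrices $Z^{i,k}$ of rank at most $s$. Let $O^{i,k}$ be the open ball of radius $\zeta/r$ about $Z^{i,k}$. If block $i$ starts at step $t_i+1$, we force the events

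$$\Xi_{t_i+k,1}\in a^{-1}\beta^{k-T_i}O^{i,k},\qquad1\le k\le j(Z^i).$$

Define $\mathbb Q$ by the density obtained by multiplying their indicators, each divided by its conditional probability. Under $\mathbb Q$, every unforced sample keeps its conditional law. For any $p'>\alpha$, Assumption 2(ii) bounds the density by

$$\exp\Big(p'\sum_ij(Z^i)\big(\lambda T_i+\log(1/a)\big)\Big).$$

It therefore suffices to show that the stated properties have $\mathbb Q$-probability tending to one.

For $t>t_i+j(Z^i)$, the forced shocks of block $i$ contribute $\beta^{t-t_i-T_i+1}\tilde Z^i$ to $N_t$. Here $\|\tilde Z^i-Z^i\|\le\zeta$, and saturation gives the rank bound.

Discard the $o(T)$ steps within $\sqrt{T/\lambda}$ of a block endpoint. At the remaining steps, the coefficient of the current block tends to infinity uniformly. The coefficients of earlier blocks tend to zero.

Let $Y_t$ be the recursion of Lemma A.1 driven by $a(G_{t,b}-g_t)$ over the unforced samples. Apart from the forced shocks, $U_t$ equals $\bar U_t+Y_t+O(a)$. Hilbert-space martingale differences satisfy $\mathbb E\|\sum_lz_l\|^{p_0}\le C\sum_l\mathbb E\|z_l\|^{p_0}$ (Pisier, 1975). Thus

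$$\sup_t\mathbb E_{\mathbb Q}\|Y_t\|^{p_0}\le CBa^{p_0}/h=Ca^{p_0-1}\to0.$$

Markov's inequality and (A.1) give both conclusions. ∎

## B THE LARGE DEVIATION PRINCIPLE

Here $\Phi$ is the NS or smoothed polar map.

### B.1 Deterministic lemmas

**Lemma B.1.** *The maps $\Phi$ and $\Phi_Z$ in (1) are bounded and Lipschitz, uniformly in $Z$. If $\|G\|\le H$ and the nonzero singular values of $Z$ are at least $R$, then*

$$\|\Phi(G+Z)-\Phi_Z(G)\|\le C/R.$$

*Proof.* The claims about $\Phi_Z$ follow from those about $\Phi$ by (1). Assume $Z\ne0$.

For NS, the map $N\mapsto N/(\|N\|+\epsilon)$ is Lipschitz into the unit ball, where the polynomial $\mathcal Q$ is Lipschitz. Its value at $G+Z$ is within $(2H+\epsilon)/\|Z\|$ of $Z/\|Z\|$.

For the smoothed map, put $\varphi(x)=x/\sqrt{x^2+\epsilon^2}$ and $\hat N=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$. Then $\varphi(\hat N)=\widehat{\Phi(N)}$. For symmetric $A,A'$ with unit eigenpairs $(x,u)$ and $(y,v)$,

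$$\langle u,(\varphi(A)-\varphi(A'))v\rangle=\frac{\varphi(x)-\varphi(y)}{x-y}\langle u,(A-A')v\rangle,\tag{B.1}$$

and both inner products vanish if $x=y$. Summing squares over eigenbases shows that $\Phi$ is $1/\epsilon$-Lipschitz.

By boundedness we may assume $R\ge4H$. Let $\Pi$ project onto $\ker\hat Z$, and take $A=\hat Z+\hat G$ and $A'=\hat Z+\Pi\hat G\Pi$. By Weyl's inequality, each eigenvalue has modulus at most $H$ or at least $3R/4$.

If $x$ or $y$ is of the second kind, then either $|x-y|\ge R/2$, or both are of the second kind with the same sign. Since $|\varphi|\le1$ and $\varphi'(x)\le1/|x|$, the quotient in (B.1) is at most $4/R$.

Otherwise $v=\Pi v$ and $\|(I-\Pi)u\|\le\|\hat Zu\|/R\le2H/R$. Since $(A-A')v=(I-\Pi)\hat Gv$, the last inner product in (B.1) has modulus at most $2H^2/R$.

Hence $\|\varphi(A)-\varphi(A')\|\le C/R$. Finally, $\varphi(A')$ is the dilation of $\Phi(Z)+\Phi(G_{\perp Z})$, and $\|\Phi(Z)-\operatorname{polar}(Z)\|\le C/R$. ∎

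It follows that $\mathcal K(G)$ is compact and is Lipschitz in $G$ for the Hausdorff distance. In particular, $\mathcal L$ is lower semicontinuous.

A *schedule* follows $\dot y=-\Phi_{Z^i}(\nabla f(y))$ for time $d_i$, for finitely many saturated $Z^i$ in turn. Its cost is $\sum_id_i\,j(Z^i)$.

**Lemma B.2.** *If $I(\phi)<\infty$ and $\zeta>0$, there is a schedule starting at $\phi(0)$ that stays within $\zeta$ of $\phi$, costs at most $I(\phi)+\zeta$, and ends with $Z=0$.*

*Proof.* We first show that saturated matrices generate $\mathcal K(G)$. For NS, a nonzero $Z$ is a limit of saturated matrices with the same $j$, and (1) is continuous there.

For the smoothed map, let $k=\operatorname{rank}Z<k'=\min\{s\,j(Z),r\}$. Take an SVD $G_{\perp Z}=\sum_{i\le r-k}\sigma_iu_iv_i^\top$ whose vectors are orthogonal to those of $Z$. Put

$$Z'=Z+\sum_{i\le k'-k}\omega_iu_iv_i^\top,$$

where the $\omega_i$ are random signs with means $\varphi(\sigma_i)$. Then $Z'$ is saturated, $j(Z')=j(Z)$, and $\mathbb E\Phi_{Z'}(G)=\Phi_Z(G)$.

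Now divide $[0,S]$ into intervals of length $d$, with left endpoints $u_l$. The mean of $(\dot\phi,\mathcal L)$ over interval $l$ lies within $Cd$ of $\mathcal K(\nabla f(\phi(u_l)))$. It is therefore within $2Cd$ of a finite convex combination of saturated generators. Run each generator for its share of the interval.

The errors $e_l=\|y(u_l)-\phi(u_l)\|$ satisfy $e_{l+1}\le(1+Cd)e_l+Cd^2$. So the uniform error and the excess cost are $O(d)$. Using $Z=0$ on the last interval preserves both bounds. Take $d$ small. ∎

### B.2 Proof of Theorem 1

Set $T=\lceil S/\eta\rceil$. Then $\theta\lambda T\to S$ and $\lambda T/\log(1/a)\to\infty$.

*Compactness.* For a path $\phi$ with speed at most $\sup\|\Phi\|$ and a measurable $j:[0,S]\to[0,r]$, define the defect

$$\|\phi(0)-x\|+\int_0^S\operatorname{dist}\big((\dot\phi,j),\mathcal K(\nabla f(\phi))\big)\,du.$$

Suppose $(\phi_l,j_l)$ have defects tending to zero and $\int j_l\le c$. Along a subsequence, $\phi_l\to\phi$ uniformly and $(\dot\phi_l,j_l)\to(\dot\phi,j)$ weakly in $L^2$.

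By Hausdorff continuity, we may replace $\mathcal K(\nabla f(\phi_l))$ by $\mathcal K(\nabla f(\phi))$. The resulting integral functional is convex and continuous, hence weakly lower semicontinuous. So $(\phi,j)$ has zero defect, and $I_x(\phi)\le c$. In particular, the sublevel sets of $I_x$ are compact.

*Upper bound.* Let $\mathcal A$ be closed and $0<c<\inf_{\mathcal A}I_x$. By the preceding argument there is $\zeta>0$ such that $\phi\in\mathcal A$ and defect at most $\zeta$ imply $\int j>c$.

At a regular step of Lemma A.2, obtain $Z_t'$ from $Z_t$ by deleting its singular values at most $\kappa$. Lemma B.1 gives $\|P_t-\Phi_{Z_t'}(g_t)\|\le C\kappa$. Put $j=j(Z_t')\le j_t$ during regular steps, and $j=0$ otherwise.

Outside a negligible event, $(\mathbf X,j)$ has defect at most $CS\kappa+o(1)$. For small $\kappa$, the event $\mathbf X\in\mathcal A$ then forces $\eta\sum_tj_t>c$. Lemma A.2(a) gives $\limsup\theta\log\mathbb P(\mathbf X\in\mathcal A)\le-\alpha c$.

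*Lower bound.* Let $I_x(\phi)<\infty$. Approximate $\phi$ by a schedule from Lemma B.2, and apply Lemma A.3 to the corresponding blocks.

For small $\zeta$, each $\tilde Z^i$ has the same rank as $Z^i$, and its nonzero singular values are bounded below. Formula (1) is continuous in $Z$ at fixed rank, uniformly over $\|G\|\le H$. By Lemma B.1, the average of $\|P_t-\Phi_{Z^i}(g_t)\|$ over all steps is arbitrarily small on $\mathcal E$ when $\zeta$ is small.

Gronwall's inequality then keeps $\mathbf X$ arbitrarily close to the schedule. Consequently, for every $\rho>0$,

$$\liminf\theta\log\mathbb P\Big(\sup_{[0,S]}\|\mathbf X-\phi\|<\rho,\ \|U_T\|\le H+1\Big)\ge-\alpha I_x(\phi).\tag{B.2}$$

This implies the lower bound. ∎

### B.3 Proof of Proposition 1

For the smoothed map, full-rank $Z$ give the velocities $-\operatorname{polar}(Z)$, independently of $G$. Their convex hull is the operator-norm unit ball, and they cost $\lceil r/s\rceil$ per unit time. For NS, rank-one $Z$ generate the nuclear-norm ball of radius $q(1)$ at unit cost. In both cases, the segment from $x$ to $y$ can be traversed with duration and action at most $C\|x-y\|$. Since $V$ satisfies the triangle inequality, it is Lipschitz in both arguments.

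In (a) and (b), a nonzero saturated $Z$ gives a constant velocity whose stated norm is at most $j(Z)$. A schedule therefore defines a chain whose jump length is at most its cost. By Lemma B.2 and one final short jump, the chain infimum is at most $V$.

Conversely, flow segments have zero action. A jump of length $\ell$ is approximated by sums $-\sum_ic_i\Phi_{Z^i}/j(Z^i)$ of constant velocities, with $c_i\ge0$ and $\sum_ic_i=\ell$. Running velocity $i$ for time $c_i/j(Z^i)$ has total action at most $\ell$. Continuity of $V$ gives the reverse inequality.

For $s=1$, the norm comparison follows from the rank-one velocities above and from $\|\mathcal Q(Z)\|_*\le j(Z)\max_{[0,1]}q$ when $\|Z\|=1$. ∎

## C ESCAPE TIMES AND THE LONG-RUN LAW

Fix a small $\rho>0$, so that the closed balls of radius $\rho$ about the $x_i$ are disjoint. Call $t$ a *rest time with label $i$* if $\|X_t-x_i\|\le\rho$ and $\|U_{t-1}\|\le H+1$.

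Put $T_S=\lceil S/\eta\rceil$. Since $\eta\ge\theta a$, condition (R) gives $\theta\log T_S\to0$.

### C.1 Returns and transitions

**Lemma C.1.** *For any of the three maps, let $\ell_t=t-u$, where $u$ is the last rest time up to $t$, or $u=1$ if there is none. For every $M>0$ there is $S$ such that, eventually,*

$$\sup_t\mathbb P(\ell_t\ge T_S)\le e^{-M/\theta}.$$

*Proof.* Apply Lemma A.1 with $z_{t,b}=a(G_{t,b}-g_t)$ and $k=p_0$, so that $U_t=\bar U_t+Y_t$. Call step $t$ *disturbed* if $\max\{\|Y_{t-1}\|,\|Y_t\|,\beta^t\}>\kappa$. At any other step, (A.1) gives $\|U_{t-1}-g_t\|+\|N_t-g_t\|\le C\kappa$.

For small $\kappa$, an undisturbed step that is not a rest time therefore lies outside the balls. There $\|g_t\|$ is bounded below by Assumption 3, and so is $\langle g_t,P_t\rangle$. For the Lipschitz maps, this follows from $\langle G,\Phi(G)\rangle>0$ for $G\ne0$ and compactness. For the exact map, it follows from

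$$\langle G,\operatorname{polar}(N)\rangle\ge\|N\|_*-\|N-G\|_*\ge\|G\|_*-2\|N-G\|_*.\tag{C.1}$$

Such a step lowers $f$ by at least $c\eta$, while any step raises it by at most $C\eta$. Also $f(X_u)-\inf f\le C$.

Hence there are $c_1,S_0>0$ such that $\ell_t=\ell\ge S_0/\eta$ forces at least $3c_1\ell$ disturbed steps among $u,\dots,t-1$. Only $O(1/\lambda)=o(\ell)$ steps have $\beta^t>\kappa$, so $D(t-\ell-1,t)\ge c_1\ell$.

By Lemma A.1 this has probability at most $Ce^{-c_2\lambda\ell}$, with $c_2>0$ independent of $S$. The sum over $\ell\ge T_S$ is at most $C\lambda^{-1}e^{-c_2S/\theta}$. Since $\theta\log(1/\lambda)\to0$, a large $S$ suffices. ∎

Put $\mathsf e(v)=e^{-\alpha v/\theta}$. Write $A\preceq A'$ if $A\le A'e^{(C\rho+o(1))/\theta}$, with $C$ independent of $\rho$.

Appendix B allows arbitrary sequences of oracles and convergent starting points. By passing to subsequences, its bounds are uniform over the oracles and states available at rest times. Conditionally on the past at a rest time $t$ with label $i$, we obtain two estimates.

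**(T1)** For closed $E$ and fixed $S$, the probability of visiting $E$ during $[t,t+T_S]$ is $\preceq\mathsf e(V(x_i,E))$. This follows from the upper bound and the Lipschitz continuity of $V$.

**(T2)** For each $y$ there is $S'$ with the following property. For any fixed neighborhood of $y$, with probability $\succeq\mathsf e(V(x_i,y))$, the iterate $X_{t+T_{S'}}$ lies in that neighborhood and $\|U_{t+T_{S'}-1}\|\le H+1$.

For (T2), move straight to $x_i$ at cost $O(\rho)$ and wait there until time one. Then follow a path to $y$ of action at most $V(x_i,y)+\rho$, and apply (B.2).

### C.2 Proof of Theorem 2(a)

For each parameter value, choose horizons tending to infinity that realize the inner limit in the theorem. Pass to a subsequence on which the finitely many Cesàro averages of probabilities used below converge. Call their limits *frequencies*. They are unchanged by a fixed time shift.

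*Rest frequencies.* Let $\mu_i$ be the frequency of rest times with label $i$. Lemma C.1 gives $T_S\sum_i\mu_i\ge1/2$, so $\max_i\mu_i\succeq1$. By (T2), $\mu_l\succeq\mu_i\mathsf e(V_{il})$. We may thus write $\mu_i=\mathsf e(\omega_i)$, with

$$0\le\omega_i\le\max_{l,l'}V_{ll'}+C\rho+o(1),\qquad\min_i\omega_i=o(1).$$

*Balance.* Let $J$ be a nonempty proper set of labels. Let $Q(J)$ be the frequency of rest times with label in $J$ whose next rest time has label outside $J$. Crossings in the two directions alternate, so $Q(J)=Q(J^c)$.

A crossing either finishes within $T_S$ steps or contains a long gap between rest times. Estimate (T1) and Lemma C.1, with $M>2\alpha\max V_{il}$, give

$$Q(J)\preceq\max_{i\in J,\,l\notin J}\mu_i\mathsf e(V_{il}).$$

Conversely, rest times at $t$ and $t+T_{S'}$ with labels $i\in J$ and $l\notin J$ enclose a crossing. Each crossing is counted by at most $T_{S'}$ values of $t$. So (T2) gives the reverse inequality.

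Up to an error $C\rho+o(1)$, the vector $\omega$ therefore solves

$$\min_{i\in J,\,l\notin J}(\omega_i+V_{il})=\min_{i\in J,\,l\notin J}(\omega_l+V_{li})\qquad\text{for all }J.\tag{C.2}$$

*Identification.* The Markov chain tree theorem states that the stationary weight of $i$ in a finite irreducible chain is proportional to the sum, over spanning trees directed toward $i$, of the product of their transition rates (Freidlin & Wentzell, 2012, Chapter 6). Apply it to the rates $e^{-V_{il}/\tau}$. Equate the stationary flows across each cut and let $\tau\downarrow0$. This shows that $w$ solves (C.2) exactly.

Sort the entries of $d=\omega-w$ increasingly, and let $J$ index the $k$ smallest. On passing from $w$ to $\omega$, the left side of (C.2) increases by at most $d_{(k)}$ and the right side by at least $d_{(k+1)}$. Hence $d_{(k+1)}-d_{(k)}\le C\rho+o(1)$. Since $\min_iw_i=0$ and $\min_i\omega_i=o(1)$,

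$$\max_i|\omega_i-w_i|\le C\rho+o(1).$$

*General sets.* A visit to $E$ either follows a rest time by fewer than $T_S$ steps or ends a long gap. By (T1), its frequency is

$$\preceq e^{-M/\theta}+\sum_i\mu_i\mathsf e(V(x_i,E))\preceq\mathsf e\big(\inf_EW\big),$$

when $E$ is nonempty and $M$ is large. For $y\in O$ and any $i$, (T2) shows that the frequency of $O$ is $\succeq\mu_i\mathsf e(V(x_i,y))$. Optimize over $i$ and $y$, and let $\rho\downarrow0$. ∎

### C.3 Proof of Theorem 2(b)

Put $v=V(x_1,\mathcal D^c)$. Fix $\zeta>0$, and use Lemma C.1 with $M>\alpha v+\zeta$.

*Escape is not faster.* Let $E$ be the union of $\mathcal D^c$ and the balls with labels $i\ne1$. Then $V(x_1,E)\ge v-C\rho$. Time one is a rest time, and all rest times before the first visit to $E$ have label one. A union bound over the last such time, using (T1) and Lemma C.1, gives

$$\mathbb P(\tau_{\mathcal D}\le\ell)\preceq\ell\,\mathsf e(v).$$

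For $\ell=e^{(\alpha v-\zeta)/\theta}$ and small $\rho$, this tends to zero.

*Escape is not slower.* The complement of $\overline{\mathcal D}$ is dense in $\mathcal D^c$, and $V(x_i,\mathcal D^c)\le v$ for every $i$. By (T2), there is $S'$ such that each rest time is followed by a visit to $\mathcal D^c$ within $T_{S'}$ steps with conditional probability at least $p_*\succeq\mathsf e(v)$.

Let $\ell=e^{(\alpha v+\zeta)/\theta}$. With probability tending to one, no gap between rest times up to $\ell$ exceeds $T_S$. Select rest times greedily, more than $T_{S'}$ steps apart. On that event, at least $c\eta\ell$ attempts are completed by time $\ell$. The first $c\eta\ell$ attempts all fail with probability at most $(1-p_*)^{\lfloor c\eta\ell\rfloor}$. This tends to zero for small $\rho$. ∎

### C.4 Proof of Corollary 1

(a) By Proposition 1, $V(x,y)$ is the length of the uphill portion of the segment from $x$ to $y$. Indeed, jumps must cover that portion, and the flow covers the rest up to arbitrarily short jumps.

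With $\Psi(x)=\int_0^x\operatorname{sign}f'$, this gives $\Psi(x)+V(x,y)=\Psi(y)+V(y,x)$. So $(\Psi(x_i))_i$ solves (C.2), and the identification argument shows that it equals $w$ up to a constant. Thus $W(x)=\Psi(x)+\min_iV(x,x_i)$ up to a constant. The minimum is zero because every flow line converges to a critical point.

(b) Inside $\mathcal D$, $\nabla f(X)$ is a nonnegative multiple of $X-x_1$. The smoothed flow therefore shrinks each singular value of $X-x_1$. Hence $\min\{R,\|X-x_1\|_{\rm op}\}$ never increases along the flow, and Proposition 1 gives

$$\min\{R,\|y-x_1\|_{\rm op}\}\le V(x_1,y)\le\|y-x_1\|_{\rm op}.\tag{C.3}$$

Theorem 2(b) now applies with $v=R$.

For the exact map, take $\rho$ so small that all rest times in $\overline{\mathcal D}$ have label one. Lemma C.1 holds for this map. Section C.3 then needs only upper and lower bounds $\mathsf e(R)$, in the sense of $\preceq$, on exit from a rest time within $T_S$ steps, for each large fixed $S$.

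For the lower bound, use Lemma A.3 to force one full-rank shock lasting $T_{R+2\rho}$ steps. The polar map is continuous at full-rank matrices. The iterate therefore moves along a nearly straight line at nearly unit operator-norm speed and leaves $\mathcal D$.

For the upper bound, put $Y=X_t-x_1$. We claim that, for small $\kappa$ and $\eta$, the conditions $\rho\le\|Y\|_{\rm op}\le R$ and $\|N_t-g_t\|\le\kappa$ imply $\|Y-\eta P_t\|_{\rm op}\le\|Y\|_{\rm op}$.

Suppose this fails along a sequence with $\kappa,\eta\to0$. Pass to limits of $Y$, of $P_t$, and of a top singular pair $(u,v)$ of $Y-\eta P_t$. In the limit, (C.1) gives $\langle Y,P\rangle=\|Y\|_*$ with $\|P\|_{\rm op}\le1$, and $(u,v)$ is a top pair of $Y$. Thus $u^\top Pv=1$. Eventually

$$\|Y-\eta P_t\|_{\rm op}=u^\top Yv-\eta\,u^\top P_tv<\|Y\|_{\rm op},$$

which is a contradiction.

In this annulus, the distance can therefore grow only at irregular steps or steps with $j_t\ge1$, and by at most $\eta$ per step. Outside a negligible event, exit forces $\eta\sum_tj_t\ge R-\rho-\kappa S-o(1)$. Apply Lemma A.2(a) and let $\kappa\downarrow0$.

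(c) For $l\ne1$, (C.3) gives $V_{1l}\ge R$, and Proposition 1 gives $V_{l1}<R$. Equation (C.2) with $J=\{1\}$ yields $w_1+R\le w_l+V_{l1}$. Hence $w_l>w_1=0$. By (C.3), $W$ is bounded away from zero outside any neighborhood of $x_1$. Apply Theorem 2(a). ∎

## D PROOF OF THEOREM 3

The hypotheses imply (R). For Muon, $\eta T\to0$ gives $\max_{t\le T}\|g_t-G\|\to0$ and

$$\Gamma_T=\frac1T\sum_{t\le T}\langle G,P_t\rangle+o(1).$$

**(a), upper bound.** Mirsky's inequality states that $\|A-A'\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(A')|$ (Mirsky, 1960). For $\operatorname{rank}Z\le k$ and any $G'$, it gives

$$\langle G',\operatorname{polar}(G'+Z)\rangle\ge\|G'+Z\|_*-\|Z\|_*\ge\|G'\|_*-2\sum_{i\le k}\sigma_i(G').$$

Apply this with $G'=N_t-Z_t$ at the regular steps of Lemma A.2. By concavity of $F_G$, outside a negligible event,

$$\Gamma_T\ge\|G\|_*-2F_G\Big(\frac1T\sum_tj_t\Big)-C\kappa.$$

So $\Gamma_T\le y$ forces $T^{-1}\sum_tj_t\ge c_G(y+C\kappa)$. Apply Lemma A.2(a) and let $\kappa\downarrow0$.

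**(a), lower bound.** Write $G=\sum_{i\le r}\sigma_iu_iv_i^\top$. For $0\le j\le\lceil r/s\rceil$, define the saturated matrix

$$Z^{(j)}=-\sum_{i\le\min\{sj,r\}}u_iv_i^\top.$$

Choose a noninteger $c$ with $c_G(y)<c<\lceil r/s\rceil$. Apply Lemma A.3 with two blocks, using $j=\lfloor c\rfloor$ and $j=\lceil c\rceil$ in proportions with mean $c$.

At a nonexceptional step, $\|N_t/R_t-Z^{(j)}\|\le C\zeta$. By (C.1), $\langle Z^{(j)},P_t\rangle\ge\|Z^{(j)}\|_*-C\zeta$. Each $u_i^\top P_tv_i$ lies in $[-1,1]$, so it is at most $-1+C\zeta$ for $i\le\min\{sj,r\}$. Therefore

$$\Gamma_T\le\|G\|_*-2F_G(c)+C\zeta+o(1)<y$$

for small $\zeta$. The event has exponent at least $-\alpha c$. Let $c\downarrow c_G(y)$.

**(b)** Use a single block with $Z^{(1)}$. By (1), $\langle G,\Phi_{Z^{(1)}}(G)\rangle=-q(s^{-1/2})F_G(1)<0$. Lemmas A.3 and B.1 give the claim.

**(c)** Let $O$ be the set of matrices with all entries in $(1,2)$. It is open and contains a rank-one matrix. Put $R=BT\beta_2^{-T/2}$, and let $\mathbb Q$ force $\Xi_{1,1}\in R\,O$ as in Lemma A.3. The density is at most $R^{p'}$, and all other samples have bounded conditional mean norm.

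With $\mathbb Q$-probability tending to one, every entry of $M_1$ exceeds $T\beta_2^{-T/2}/2$. On this event, entrywise for $t\le T$,

$$\sqrt{v_t}\ge\sqrt{1-\beta_2}\,\beta_2^{(t-1)/2}|M_1|\ge T/C.$$

Separating the contribution of $M_1$ to $m_t$ gives

$$\sum_{t\le T}\Big\|\frac{m_t}{\sqrt{v_t}+\epsilon}\Big\|\le C\sum_{t\ge1}\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^{t-1}+\frac CT\sum_{t=2}^T\|M_t\|.$$

The right side has bounded $\mathbb Q$-mean. Since $f$ is $H$-Lipschitz, $\Gamma_T\to0$ in $\mathbb Q$-probability. Thus $\mathbb P(\Gamma_T\le y)\ge R^{-p'}/2$ eventually.

Finally, $\log B\le\log(1/a)=o(T)$, so $T^{-1}\log R\to\frac12\log(1/\beta_2)$. Let $p'\downarrow\alpha$. ∎
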